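\documentclass[11pt,notitlepage]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[letterpaper]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\ARC}{\mathrm{AR}_{\mathrm{C}}}
\newcommand{\ARJ}{\mathrm{AR}_{\mathrm{J}}}
\newcommand{\Sz}{\mathrm{AsySz}_{\alpha}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\var}{Var}

\begin{document}

\title{The Size of the Subset Anderson-Rubin Test under Heteroskedasticity and Nonlinearity: Counterexamples and a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Inoue, Jord\`a and Kuersteiner (2025). It asserts that the subset Anderson-Rubin (AR) test built from the continuous updating criterion has asymptotic size equal to its nominal level, however poorly the nuisance parameters are identified. The theorem is false as stated, so no proof of it can be given. We exhibit an iid Gaussian model that meets all of its assumptions and in which the test overrejects. In a heteroskedastic linear instrumental variables model the size can be arbitrarily close to one. We then give short proofs of what is true. Under the original assumptions the size obeys a sharp bound that depends on the rank of the limiting Jacobian. The nominal level is respected when that rank is full. It is also respected under any degree of identification, either for linear moments that satisfy a covariance restriction weaker than Kronecker structure, or for general moments after a change in the statistic.
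\end{abstract}

\bigskip
\noindent\emph{JEL classification codes:} C12, C26, C36.

\section{Introduction}

We study the subset Anderson-Rubin (AR) statistic, which minimizes the criterion of the continuous updating estimator (CUE) over the parameters left free by the null hypothesis. Let there be $d$ moment conditions and $d_\gamma$ free parameters. Theorem 3.1 of Inoue, Jord\`a and Kuersteiner (2025), IJK25, states that the test with $\chi^2_{d-d_\gamma}$ critical values has asymptotic size exactly $\alpha$, under six high level assumptions that place no restriction on identification. Our aim was a simpler proof of that theorem. We do not deliver one, because the theorem is false. It fails for every $\alpha\in(0,1)$ and all $d>d_\gamma\geq1$, and the error in its proof can be traced to a single step.

We replace it by three statements. First, if $r$ is the smallest rank that the limiting Jacobian can have, the six assumptions bound the statistic by a $\chi^2_{d-r}$ variable, and they imply no better bound on the size. Second, $\chi^2_{d-d_\gamma}$ critical values are valid under any degree of identification if the moments are linear in the nuisance parameters, the minimization is unrestricted, and one covariance restriction holds. Third, these critical values are valid under the six assumptions alone for a statistic that projects out the Jacobian. The first bound takes a few lines to prove, and the other two follow from one least squares lemma. We need neither truncated singular value decompositions nor perturbation bounds for eigenvectors and generalized inverses.

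Overrejection by minimized GMM criteria has been documented before. Lee (2014, Chapter 1) shows that the subset AR test in the linear instrumental variables (IV) model can lose size control under general covariance structures.\footnote{We know this chapter through its abstract and later accounts of it. Our linear counterexample is derived from scratch, but we claim no priority for the failure it displays.} Dovonon and Renault (2013) find that the $J$ test of Hansen (1982) overrejects in a model with a degenerate Jacobian, with a limit between $\chi^2_{d-d_\gamma}$ and $\chi^2_d$. Andrews and Mikusheva (2016) relate valid critical values in minimum distance problems to curvature. Moreira, Newey and Sharifvaghefi (2026) discuss the conservative $\chi^2_d$ critical value for the minimized CUE criterion. What we add on the negative side is a pair of analytical counterexamples checked against the assumptions of IJK25, together with the worst case size that those assumptions permit.

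Our positive results are closest to Guggenberger, Kleibergen, Mavroeidis and Chen (2012), GKMC12, who prove validity in the homoskedastic linear IV model, and to Guggenberger, Kleibergen and Mavroeidis (2024), who cover Kronecker covariance structures with a weight matrix that imposes this structure. We borrow from GKMC12 the ideas of bounding the minimum at an infeasible least squares point and of rescaling the Jacobian. Our version uses the unrestricted CUE weight matrix and constrains only the covariance between the moments and their Jacobian. The rank bound uses the classical expansion of Hansen (1982) and Stock and Wright (2000). The projected criterion is due to Kleibergen (2005), and $C(\alpha)$ statistics of this kind are used for subvector inference by Chaudhuri and Zivot (2011) and Andrews (2017). Its null limit is also the content of Lemmas A.2 and A.3 of IJK25, for which we give a shorter, independent proof.

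Section \ref{sec:tests} sets up the statistics. Section \ref{sec:theory} lists the assumptions, states the results, and explains both the error in IJK25 and our method. Section \ref{sec:examples} describes the examples, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Test Statistics}\label{sec:tests}

The setting is that of IJK25. We observe $\chi_{n,1},\dots,\chi_{n,n}$ from a double array and form the $d$-vectors $g_t(\theta)=g(\chi_{n,t};\theta)$, where $\theta=(\beta',\gamma')'$, $\gamma\in\mathbb{R}^{d_\gamma}$ and $d>d_\gamma\geq 1$. The hypothesis is $H_0:\beta=\beta_{n,0}$. For vector sequences $p_t$ and $q_t$ write
\[
\ip{p}{q}=n^{-1}\sum_{t=1}^n\sum_{s=1}^n k\Big(\frac{t-s}{a_n}\Big)p_tq_s'.
\]
The kernel $k$ is even, $k(0)=1$, and $\ip{p}{p}$ is positive semidefinite for every $p$, as it is for the kernels of de Jong and Davidson (2000).\footnote{The condition $k(0)=0$ in Definition 2.1 of IJK25 is a misprint.} The Bartlett kernel with $a_n=1$ gives $\ip{p}{q}=n^{-1}\sum_tp_tq_t'$, which is the choice of IJK25 for independent data.

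Let $\hat g_n(\theta)=n^{-1}\sum_tg_t(\theta)$ and $\hat\Omega_n(\theta)=\ip{g(\theta)}{g(\theta)}$. The CUE criterion and the subset AR statistic are
\begin{equation}
Q_n(\theta)=n\,\hat g_n(\theta)'\hat\Omega_n(\theta)^{-1}\hat g_n(\theta),\qquad
\ARC=\inf_\gamma Q_n(\beta_{n,0},\gamma).
\end{equation}
The test rejects if $\ARC>c$, where $c$ always denotes the $1-\alpha$ quantile of $\chi^2_{d-d_\gamma}$. IJK25 leave open whether $\gamma$ ranges over the compact parameter space or over $\mathbb{R}^{d_\gamma}$. Our results hold for both choices unless we say otherwise. Criteria are set to $+\infty$ where $\hat\Omega_n$ is singular, a convention that affects none of the results.

For the projected statistic let $g^\gamma_t(\gamma)=\partial g_t(\beta_{n,0},\gamma)/\partial\gamma'$, with $j$-th column $g^\gamma_{t,j}$, and let $\hat g_{n,\gamma}(\gamma)=n^{-1}\sum_tg_t^\gamma(\gamma)$. Evaluating everything at $(\beta_{n,0},\gamma)$, let $\hat D_n(\gamma)$ be the $d\times d_\gamma$ matrix with $j$-th column $n^{-1}\sum_tg^\gamma_{t,j}-\ip{g^\gamma_{\cdot,j}}{g}\hat\Omega_n^{-1}\hat g_n$, and put
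\begin{equation}
J_n(\gamma)=\min_{\tau\in\mathbb{R}^{d_\gamma}}n\big\Vert\hat\Omega_n^{-1/2}\big(\hat g_n+\hat D_n(\gamma)\tau\big)\big\Vert^2,\qquad
\ARJ=\inf_\gamma J_n(\gamma).
\end{equation}
Taking $\tau=0$ shows that $\ARJ\leq\ARC$.

\section{Theoretical Results}\label{sec:theory}

We first restate the assumptions of IJK25 with their numbering. The symbol $\Vert\cdot\Vert$ is the Euclidean or operator norm, $P_A$ projects onto the columns of $A$, and $M_A=I-P_A$. Let $\mathscr{X}$ be the class of null processes.

\begin{assumption}\label{a1}
All sequences $\chi_n=(\chi_{n,1},\chi_{n,2},\dots)$ from $\mathscr{X}$ are measurable and asymptotically tight in $\mathbb{R}^\infty$.
\end{assumption}

By Prohorov's theorem, any subsequence contains a \emph{converging subsequence}, along which $\chi_n$ converges weakly. The limits in the remaining assumptions are taken along an arbitrary converging subsequence, which we index by $n$, and they may depend on it.

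\begin{assumption}\label{a2}
The parameter space $\Theta$ is compact and $g_t$ is twice continuously differentiable in $\gamma$. There are $\theta_{n,0}=(\beta_{n,0}',\gamma_{n,0}')'\in\operatorname{int}\Theta$ with $E[\hat g_n(\theta_{n,0})]=0$ and $\theta_{n,0}\to\theta_0\in\operatorname{int}\Theta$.
\end{assumption}

\begin{assumption}\label{a3}
Let $\Omega_n(\theta)=nE[\hat g_n(\theta)\hat g_n(\theta)']$. There is a continuous symmetric $\Omega(\theta)$, with eigenvalues bounded below by a positive constant on $\Theta$, such that $\Omega_n(\hat\theta_n)\to_p\Omega(\theta_0)$ and $\hat\Omega_n(\hat\theta_n)-\Omega_n(\theta_0)\to_p0$ whenever $\hat\theta_n\to_p\theta_0$, in particular for $\hat\theta_n=\theta_{n,0}$.
\end{assumption}

\begin{assumption}\label{a4}
The matrices $\Pi_n=E[\hat g_{n,\gamma}(\gamma_{n,0})]$ converge to a limit $g_\gamma$, and $\hat g_{n,\gamma}(\check\gamma_n)-\Pi_n\to_p0$ whenever $\check\gamma_n-\gamma_{n,0}=O_p(n^{-1/2})$.
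\end{assumption}

Put $\varepsilon_t=g_t(\theta_{n,0})$ and $V_t=g^\gamma_t(\gamma_{n,0})-\Pi_n$, with columns $V_{t,j}$. Let $S_{n,\varepsilon}=n^{-1/2}\sum_t\varepsilon_t$ and $S_{n,V}=n^{-1/2}\sum_tV_t$.

\begin{assumption}\label{a5}
$\ip{1}{\varepsilon}\to_p0$. For each $j$, $n^{-1}\sum_t\sum_sE[V_{t,j}\varepsilon_s']$ has a finite limit $C_j$, and $\ip{V_{\cdot,j}}{\varepsilon}\to_pC_j$.
\end{assumption}

\begin{assumption}\label{a6}
The vector $S_n=(S_{n,\varepsilon}',\vect(S_{n,V})')'$ has a finite covariance matrix $\Sigma_n$, whose eigenvalues are bounded away from zero over all $n\geq1$. Moreover $\Sigma_n\to\Sigma$ and $\Sigma_n^{-1/2}S_n\to_dN(0,I)$.
\end{assumption}

Write $\Omega_0=\Omega(\theta_0)$ and $\hat\Omega_{n,0}=\hat\Omega_n(\theta_{n,0})$. The assumptions give $\hat\Omega_n(\hat\theta_n)\to_p\Omega_0$ for $\hat\theta_n\to_p\theta_0$. They also give $(S_{n,\varepsilon},S_{n,V})\to_d(\omega_\varepsilon,\omega_V)$, a nondegenerate centered Gaussian pair with $\var(\omega_\varepsilon)=\Omega_0$ and $E[\omega_{V,j}\omega_\varepsilon']=C_j$.

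Two points of interpretation arise. In Assumption \ref{a5} we use the time indices from the appendix of IJK25; their main text prints the same index on $V$ and $\varepsilon$. In Assumption \ref{a3}, $\Omega_n(\theta)$ contains the term $nE[\hat g_n(\theta)]E[\hat g_n(\theta)]'$, so it has to be read as the covariance matrix $n\var(\hat g_n(\theta))$ if strongly identified models are to be covered. Our upper bounds hold under either reading of $\Omega_n$. The counterexample with $r=0$ below satisfies the assumptions under every one of these readings.

The asymptotic size is
\[
\Sz=\limsup_{n\to\infty}\sup_{\chi_n\in\mathscr{X}}P_{\chi_n}(\ARC>c).
\]
The claim of IJK25 is that Assumptions \ref{a1}--\ref{a6} imply $\Sz=\alpha$. The following theorem says what they do imply. Let $r_*$ be the smallest value of $\rank g_\gamma$ over all converging subsequences.

\begin{thm}\label{thm:rank}
Let $0<\alpha<1$.

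(i) Under Assumptions \ref{a1}--\ref{a6}, $\Sz\leq P(\chi^2_{d-r_*}>c)$.

(ii) Suppose in addition that, along at least one converging subsequence, $\rank g_\gamma=d_\gamma$ and $Q_n(\beta_{n,0},\cdot)$ has a minimizer $\hat\gamma_n=\gamma_{n,0}+O_p(n^{-1/2})$. Then $\Sz\geq\alpha$. In particular, $\Sz=\alpha$ if also $r_*=d_\gamma$.

(iii) For all $d>d_\gamma\geq1$, $0\leq r\leq d_\gamma$ and $\epsilon>0$ there are a smooth moment function and a class $\mathscr{X}$, consisting of one iid Gaussian process, such that Assumptions \ref{a1}--\ref{a6} hold, $r_*=r$, and
\[
\Sz\geq P(\chi^2_{d-r}>c)-\epsilon.
\]
For $r>0$, $\Omega_n(\theta)$ is here read as a covariance matrix.
\end{thm}

Since $P(\chi^2_d>c)>\alpha$, part (iii) with $r=0$ disproves the claim. Adding other processes to $\mathscr{X}$, such as identified ones, cannot lower the size. At $\alpha=0.05$ the worst case is about $0.15$ for $(d,d_\gamma)=(2,1)$ and about $0.43$ for $(d,d_\gamma)=(4,3)$. The extra hypothesis in (ii) is the one that IJK25 invoke in the last step of their proof.

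Nonlinearity and compactness of $\Theta$ are not the only sources of failure.

\begin{thm}\label{thm:one}
Let $0<\alpha<1$ and $\epsilon>0$. There is a linear IV model with weak instruments, $d=d_\gamma+1$ and observations that are iid for each $n$, such that Assumptions \ref{a1}--\ref{a6} hold and $\Sz\geq1-\epsilon$. This is so even if $\gamma$ ranges over all of $\mathbb{R}^{d_\gamma}$.
\end{thm}

To recover validity without a rank condition one can restrict the model or change the statistic. The restriction we use is the following.

\begin{assumption}\label{a7}
The function $g_t(\beta_{n,0},\cdot)$ is affine, and the infimum in $\ARC$ is over $\mathbb{R}^{d_\gamma}$. For each converging subsequence there is $\rho\in\mathbb{R}^{d_\gamma}$ such that
\begin{equation}\label{eq:prop}
\sum_{j=1}^{d_\gamma}\tau_jC_j=(\rho'\tau)\,\Omega_0\qquad\text{for all }\tau\in\ker g_\gamma.
\end{equation}
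\end{assumption}

Condition \eqref{eq:prop} concerns only the directions that are not strongly identified. It holds if $\Sigma$ is the Kronecker product of a $(1+d_\gamma)\times(1+d_\gamma)$ matrix and a $d\times d$ matrix, but unlike that structure it does not restrict the variance of $\omega_V$.

\begin{thm}\label{thm:valid}
Let $0<\alpha<1$ and let Assumptions \ref{a1}--\ref{a6} hold.

(i) Under Assumption \ref{a7}, $\Sz\leq\alpha$. Equality holds under the hypothesis of Theorem \ref{thm:rank}(ii).

(ii) With no further assumption, $\limsup_{n\to\infty}\sup_{\chi_n\in\mathscr{X}}P_{\chi_n}(\ARJ>c)\leq\alpha$.
\end{thm}

Part (ii) keeps the assumptions and the critical value of IJK25. It concerns level only, and we make no claim about the power of $\ARJ$.

The proof in IJK25 breaks at their Lemma 3.1(iii). Let $\hat A_n=\hat\Omega_{n,0}^{-1/2}\hat D_n(\gamma_{n,0})$ and $\bar A=\Omega_0^{-1/2}g_\gamma$, and let $\mathring\Gamma_n^+$ be their truncated inverse, which converges to the Moore-Penrose inverse $(\bar A'\bar A)^+$. The lemma asserts that
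\[
X_n:=P_{\hat A_n}-\hat A_n\mathring\Gamma_n^+\hat A_n'=o_p(1).
\]
The first term has trace $d_\gamma$ with probability approaching one (w.p.a.1), as their Lemma A.2 shows. The second converges to $P_{\bar A}$, whose trace is $\rank g_\gamma$. So the assertion fails whenever $g_\gamma$ is rank deficient. Their argument passes from $\hat A_n'X_n=o_p(1)$ to $X_n=o_p(1)$, which requires the singular values of $\hat A_n$ to stay away from zero. The same inference is made in their Lemma A.1(ii). If $g_\gamma=0$, their perturbed parameter equals $\gamma_{n,0}$ w.p.a.1, and the criterion at that point tends to $\chi^2_d$.

The underlying obstacle is that a step of order $n^{-1/2}$ from $\gamma_{n,0}$ removes only $\rank g_\gamma$ degrees of freedom. Removing the others can take a step of order one, and Assumptions \ref{a1}--\ref{a6} say almost nothing about the criterion at that distance. The next lemma solves the linearized problem for steps of any length. For $\ARJ$ this is all that is needed. Under Assumption \ref{a7}, a change of variables shows that the linearized problem bounds the actual one.

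\begin{lem}\label{lem:ls}
Let Assumptions \ref{a1}--\ref{a6} hold and fix a converging subsequence. Let $P_0$ project onto $\ker g_\gamma$. Let $W_n$ be random $d\times d_\gamma$ matrices with $(S_{n,\varepsilon},W_n)\to_d(\omega_\varepsilon,W)$, where $W$ has a Lebesgue density and $WP_0$ is independent of $\omega_\varepsilon$. Then w.p.a.1
\[
R_n(\tau)=\big\Vert\hat\Omega_{n,0}^{-1/2}\big(S_{n,\varepsilon}+(\sqrt n\,\Pi_n+W_n)\tau\big)\big\Vert^2
\]
has a unique minimizer $\hat\tau_n$, and
\[
R_n(\hat\tau_n)\to_d\chi^2_{d-d_\gamma},\qquad\hat\tau_n=O_p(1),\qquad g_\gamma\hat\tau_n=o_p(1).
\]
\end{lem}

\section{Examples}\label{sec:examples}

Both counterexamples come from one design. Let $(z_t,u_t,x_t,v_t)$ be iid with finite moments of all orders, where $z_t\in\mathbb{R}^d$, $v_t\in\mathbb{R}^{d_\gamma}$, and $u_t$ and $x_t$ are scalars. Assume that $E[z_tz_t']=I$ and that, given $z_t$, the vector $(u_t,x_t,v_t')'$ has mean zero and covariance matrix at least $b_0I$ for a constant $b_0>0$. Set
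\begin{equation}\label{eq:design}
y_t=u_t,\qquad w_{n,t}=\pi_n'z_t+v_t,\qquad g_t(\theta)=z_t\big(y_t-\beta x_t-w_{n,t}'\phi(\gamma)\big).
\end{equation}
Here $\phi$ is smooth, $\phi(0)=0$ and $\partial\phi(0)/\partial\gamma'=hI$ with $h>0$. Take $\theta_{n,0}=0$, let $\Theta$ be any compact set with $0$ in its interior, and let $\hat\Omega_n=n^{-1}\sum_tg_tg_t'$. The class $\mathscr{X}$ consists of this one array.

\begin{lem}\label{lem:design}
If $\pi_n\to\pi$, the design \eqref{eq:design} satisfies Assumptions \ref{a1}--\ref{a6} with $g_\gamma=-h\pi$ and with $\Omega_n(\theta)$ read as a covariance matrix. If $\sqrt n\,\pi_n$ converges, it also satisfies them with the uncentered $\Omega_n(\theta)$.
\end{lem}

\subsection{Bounded Coefficients}\label{sec:ex1}

Let all components of $(z_t,u_t,x_t,v_t)$ be independent standard normal. Let $\pi_n=\pi$ have ones in its first $r$ diagonal positions and zeros elsewhere, and let
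\[
\phi(\gamma)=h(\sin\gamma_1,\dots,\sin\gamma_{d_\gamma})'.
\]
The data are homoskedastic and their law does not depend on $n$. Because $E[V_{t,j}\varepsilon_t']=0$, Assumption \ref{a5} holds with either choice of time indices. For small $h$, no value of $\gamma$ can move the last $d-r$ sample moments by much relative to their standard errors. This gives Theorem \ref{thm:rank}(iii). For instance, with $d=2$, $d_\gamma=1$, $r=0$ and $h=0.01$, the nominal 5\% test has asymptotic size above 13\%.

If the infimum is restricted to $\Theta$, the sine is not needed. The same proof works for $\phi(\gamma)=\gamma$ when $\Theta$ confines $\gamma$ to a small ball. Thus Theorem \ref{thm:valid}(i) would be false without unrestricted minimization.

\subsection{Linear Instrumental Variables}\label{sec:ex2}

Let $\phi(\gamma)=\gamma$, $m=d_\gamma$ and $d=m+1$, and label the instruments $0,1,\dots,m$. Draw a group $I_t$ uniformly from $\{0,\dots,m\}$ and let $z_t=\sqrt d\,e_{I_t}$, where the $e_i$ are the unit vectors. Let $u_t,x_t,f_{t,1},\dots,f_{t,m}$ be independent standard normal and independent of $I_t$. For $\eta>0$, $\lambda=m^{1/4}$ and $\iota$ the $m$-vector of ones, set
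\begin{equation}\label{eq:ex2}
v_{t,j}=u_t1\{I_t=j\}+\eta f_{t,j},\qquad
\pi_n=n^{-1/2}B,\qquad
B=\begin{pmatrix}\lambda m^{-1/2}\iota'\\ \lambda I_m\end{pmatrix}.
\end{equation}
The conditional covariance matrix of $(u_t,x_t,v_t')'$ is nonsingular and takes finitely many values, so Lemma \ref{lem:design} applies.

Regressor $j$ is endogenous only in group $j$. For small $\eta$, that group estimates $\gamma_j$ by approximately $\xi_j/(\lambda+\xi_j)$ with $\xi_j\sim N(0,1)$. Each of these ratios has a second order bias of $-\lambda^{-2}$. Group $0$ measures $\sum_j\gamma_j$, and there the biases accumulate to about $m^{1/4}$ standard errors, while the critical value remains that of $\chi^2_1$. The proof of Theorem \ref{thm:one} makes this precise.

For contrast, consider an iid linear IV model with structural error $u_t$ and first stage errors $v_t$, both of conditional mean zero, and suppose that $E[u_tv_t|z_t]=-\rho E[u_t^2|z_t]$ for a constant vector $\rho$. Then $E[V_{t,j}\varepsilon_t']=-E[u_tv_{t,j}z_tz_t']=\rho_jE[\varepsilon_t\varepsilon_t']$, so \eqref{eq:prop} holds. Theorem \ref{thm:valid}(i) therefore allows $E[u_t^2|z_t]$ and $E[v_tv_t'|z_t]$ to depend on $z_t$ in different ways. What it excludes, and what \eqref{eq:ex2} exploits, is a degree of endogeneity that varies with the instruments.

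\section{Conclusions}\label{sec:conc}

The subset AR test with $\chi^2_{d-d_\gamma}$ critical values is not uniformly valid under the assumptions of IJK25. Those assumptions justify $d-r_*$ degrees of freedom and no fewer, so complete identification failure calls for the $\chi^2_d$ critical value. The smaller critical value is valid when the Jacobian has full rank, when Assumption \ref{a7} holds, or when $\ARJ$ is used in place of $\ARC$.

\appendix
\section{Proofs}

\subsection{Preliminaries}\label{sec:prelim}

All upper bounds use the following standard reduction. Suppose that along every converging subsequence a statistic is bounded w.p.a.1 by a variable with a $\chi^2_\nu$ limit, where $\nu\leq\bar\nu$. Then the test that compares the statistic with $c$ has asymptotic size at most $P(\chi^2_{\bar\nu}>c)$.

To see this, choose $\chi_n$ with rejection probability within $1/n$ of the supremum. Pass to a subsequence along which this probability tends to the asymptotic size, and then, by Assumption \ref{a1}, to a converging subsequence. The limit is at most $P(\chi^2_\nu>c)\leq P(\chi^2_{\bar\nu}>c)$.

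\subsection{Proof of Lemma \ref{lem:ls}}

\begin{proof}
It is enough to show that every subsequence has a further subsequence along which the conclusions hold. Put
\[
K_n=(I+n\Pi_n'\Pi_n)^{-1/2},\qquad H_n=\sqrt n\,\Pi_nK_n.
\]
Since $H_n'H_n+K_n'K_n=I$, we may assume that $(H_n,K_n)\to(H,K)$ with $H'H+K'K=I$. Then, jointly with $S_{n,\varepsilon}$,
\[
(\sqrt n\,\Pi_n+W_n)K_n\to_dF:=H+WK.
\]
We have $g_\gamma K=\lim n^{-1/2}H_n=0$, that is, $K=P_0K$. Hence $F$ is independent of $\omega_\varepsilon$.

The matrix $F$ has full column rank almost surely. Indeed, $H$ is an isometry on $\ker K$, so its restriction to $\ker K$ extends to an injective linear map $F_0:\mathbb{R}^{d_\gamma}\to\mathbb{R}^d$. As $F_0-H$ vanishes on $\ker K$, it equals $w_0K$ for some matrix $w_0$. The polynomial $w\mapsto\det\big((H+wK)'(H+wK)\big)$ is nonzero at $w_0$, so its zero set is Lebesgue null, and $W$ has a density.

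Now substitute $\tau=K_ns$. The solution $s_n$ and the residual of a least squares problem are continuous in the data wherever the regressor matrix has full column rank. By the continuous mapping theorem, $s_n$ is unique w.p.a.1, $s_n=O_p(1)$, and
\[
\min_\tau R_n(\tau)\to_d\big\Vert M_{\Omega_0^{-1/2}F}\,\Omega_0^{-1/2}\omega_\varepsilon\big\Vert^2.
\]
Given $F$, this is the squared norm of a standard normal vector projected onto a space of dimension $d-d_\gamma$. Finally, $\hat\tau_n=K_ns_n=O_p(1)$, and $g_\gamma\hat\tau_n=o_p(1)$ because $g_\gamma K_n\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:design}}

\begin{proof}
The data converge coordinatewise as $n\to\infty$, which gives Assumption \ref{a1}. Assumption \ref{a2} holds because $E[z_tu_t]=0$.

Write $g_t(\theta)=Y_{n,t}\,(1,-\beta,-\phi(\gamma)')'$ with $Y_{n,t}=z_t(y_t,x_t,w_{n,t}')$. The $Y_{n,t}$ are iid over $t$ and converge in every $L^p$, $p<\infty$, as $n\to\infty$. By Chebyshev's inequality their first and second sample moments converge in probability to the limits of the population moments. This gives Assumption \ref{a5}. It also gives Assumption \ref{a4}, since $\hat g_{n,\gamma}(\gamma)=-(n^{-1}\sum_tz_tw_{n,t}')\,\partial\phi(\gamma)/\partial\gamma'$.

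For the same reason $\hat\Omega_n(\theta)$ and $n\var(\hat g_n(\theta))=\var(g_t(\theta))$ converge uniformly on $\Theta$ to continuous limits. The two limits agree at $\theta_0=0$, where $g_t$ has mean zero. Also
\[
\var(g_t(\theta))\geq E[\var(g_t(\theta)|z_t)]\geq b_0I.
\]
This proves Assumption \ref{a3} for the covariance reading. The uncentered matrix adds $n\pi_n\phi(\gamma)\phi(\gamma)'\pi_n'$. If $\sqrt n\,\pi_n$ converges, this term converges uniformly on $\Theta$ to a continuous positive semidefinite function that vanishes at $\theta_0$, so Assumption \ref{a3} still holds.

Conditioning on $z_t$ once more, for every $n$,
\[
\Sigma_n\geq E\big[\var\big((u_t,-hv_t')'\,|\,z_t\big)\otimes z_tz_t'\big]\geq b_0\min(1,h^2)I.
\]
The matrices $\Sigma_n$ converge, and Lyapunov's central limit theorem gives Assumption \ref{a6}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rank}}

\begin{proof}[Proof of (i) and (ii)]
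Fix a converging subsequence and let $b_n=O_p(1)$. The point $(\beta_{n,0},\gamma_{n,0}+n^{-1/2}b_n)$ lies in $\Theta$ w.p.a.1. Apply the mean value theorem to each row of $\hat g_n$; the intermediate points can be chosen measurably (Jennrich, 1969, Lemma 3). Assumptions \ref{a3}, \ref{a4} and \ref{a6} then give
\begin{equation}\label{eq:local}
Q_n(\beta_{n,0},\gamma_{n,0}+n^{-1/2}b_n)=\Vert Z_n+\bar Ab_n\Vert^2+o_p(1),
\end{equation}
where $\bar A=\Omega_0^{-1/2}g_\gamma$ and $Z_n=\Omega_0^{-1/2}S_{n,\varepsilon}\to_dN(0,I_d)$. The choice $b_n=-\bar A^+Z_n$ yields
\[
\ARC\leq\Vert M_{\bar A}Z_n\Vert^2+o_p(1),\qquad \Vert M_{\bar A}Z_n\Vert^2\to_d\chi^2_{d-\rank g_\gamma}.
\]
Part (i) follows by Section \ref{sec:prelim}.

Along the subsequence in (ii), \eqref{eq:local} with $b_n=\sqrt n(\hat\gamma_n-\gamma_{n,0})$ gives the reverse inequality $\ARC\geq\Vert M_{\bar A}Z_n\Vert^2+o_p(1)$. So $\ARC\to_d\chi^2_{d-d_\gamma}$ along it, and $\Sz\geq\alpha$.
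\end{proof}

\begin{proof}[Proof of (iii)]
Take the model of Section \ref{sec:ex1}. By Lemma \ref{lem:design} the assumptions hold with $r_*=r$. For all $\gamma\in\mathbb{R}^{d_\gamma}$ we have $\Vert\phi(\gamma)\Vert\leq\delta:=h\sqrt{d_\gamma}$.

Let $L$ select the last $d-r$ coordinates, so that $L\pi=0$. Then
\[
L\sqrt n\,\hat g_n(0,\gamma)=\xi_n-N_n\phi(\gamma),\qquad
\xi_n=n^{-1/2}\sum_tLz_tu_t,\quad N_n=n^{-1/2}\sum_tLz_tw_{n,t}'.
\]
Both sums are centered, so $(\xi_n,N_n)\to_d(\xi,N)$. The limit is Gaussian, its law does not depend on $h$, and $\xi\sim N(0,I_{d-r})$.

Since $\phi=\phi(\gamma)$ is bounded, $\hat\Omega_n(0,\gamma)$ converges in probability, uniformly in $\gamma\in\mathbb{R}^{d_\gamma}$, to
\[
E\big[z_tz_t'(u_t-w_{n,t}'\phi)^2\big]=\big(1+\Vert\phi\Vert^2+\Vert\pi\phi\Vert^2\big)I+2\pi\phi\phi'\pi'\leq(1+4\delta^2)I.
\]
Therefore, with $(x)_+=\max(x,0)$,
\[
\ARC\geq\frac{(\Vert\xi_n\Vert-\delta\Vert N_n\Vert)_+^2}{1+4\delta^2+o_p(1)},
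\]
and the portmanteau theorem gives
\begin{equation}\label{eq:lower}
\liminf_nP(\ARC>c)\geq P\Big(\Vert\xi\Vert>\delta\Vert N\Vert+\sqrt{c(1+4\delta^2)}\Big).
\end{equation}
As $h\downarrow0$ the right side tends to $P(\chi^2_{d-r}>c)$.
\end{proof}

In the numerical case of Section \ref{sec:ex1}, $\Vert\xi\Vert^2$ and $\Vert N\Vert^2$ are $\chi^2_2$, $\delta=0.01$ and $\sqrt{c(1+4\delta^2)}<1.961$. So \eqref{eq:lower} is at least $P(\Vert\xi\Vert>2.001)-P(\Vert N\Vert>4)=e^{-2.001^2/2}-e^{-8}>0.13$.

\subsection{Proof of Theorem \ref{thm:one}}

\begin{proof}
Take the model of Section \ref{sec:ex2}. Since $d-d_\gamma=1$, the constant $c$ does not depend on $m$. For $a=(a_0,a_1,\dots,a_m)'$ let $a_*=(a_1,\dots,a_m)'$ and
\[
G(a)=\begin{pmatrix}a_0&\lambda m^{-1/2}\iota'\\ a_*&\lambda I_m+\diag(a_*)\end{pmatrix}.
\]

\emph{Step 1: the limit.} By the central limit theorem,
\[
F_n:=n^{-1/2}\sum_tz_t(y_t,w_{n,t}')\to_dF:=G(\xi)+\eta\,(0,N),
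\]
where the $d$-vector $\xi$ and the $d\times m$ matrix $N$ have independent standard normal entries. For $b\in\mathbb{R}^{m+1}$ let $\hat\Omega_n[b]=n^{-1}\sum_tz_tz_t'\big((y_t,w_{n,t}')b\big)^2$. Uniformly on the unit sphere, this converges in probability to the positive definite matrix $\Omega[b]=\var(Fb)$.

The criterion $Q_n(0,\gamma)$ is the value at $b=(1,-\gamma')'$ of $(F_nb)'\hat\Omega_n[b]^{-1}F_nb$, which does not change when $b$ is rescaled. So $\ARC$ is at least the minimum of this expression over the unit sphere. By the continuous mapping and portmanteau theorems,
\[
\liminf_nP(\ARC>c)\geq P(T>c),\qquad T=\min_{\Vert b\Vert=1}(Fb)'\Omega[b]^{-1}Fb.
\]

\emph{Step 2: if $T\leq c$, a nearby matrix is singular.} Let $b$ attain $T$ and let $\zeta=(\xi',\vect(N)')'$. Then $Fb=(0,B)b+U\zeta$ for a matrix $U$ that depends only on $b$ and satisfies $UU'=\Omega[b]$. The vector $\tilde\zeta=\zeta-U'(UU')^{-1}Fb$ satisfies $(0,B)b+U\tilde\zeta=0$ and $\Vert\tilde\zeta-\zeta\Vert^2=T$. Hence $T\leq c$ implies that
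\begin{equation}\label{eq:sing}
G(a)+\eta\,(0,\tilde N)\ \text{ is singular for some }a,\tilde N\text{ with }\Vert a-\xi\Vert\leq\sqrt c,\ \Vert\tilde N-N\Vert\leq\sqrt c.
\end{equation}

\emph{Step 3: $G$ is nonsingular near $\xi$.} Let $\mathcal{E}$ be the event that
\[
\max_{1\leq i\leq m}|\xi_i|<\lambda-\sqrt c\qquad\text{and}\qquad
\frac{(\Vert\xi_*\Vert-\sqrt c)_+^2}{2\lambda\sqrt m}>2\sqrt c+m^{-1/2}\iota'\xi_*-\xi_0.
\]
Let $m\to\infty$ and recall that $\lambda=m^{1/4}$. The first inequality fails with probability at most $2m\exp(-(\lambda-\sqrt c)^2/2)\to0$. In the second, the left side is $m^{1/4}(1/2+o_p(1))$ and the right side is $N(2\sqrt c,2)$. So we can fix $m$ with $P(\mathcal{E})>1-\epsilon$.

On $\mathcal{E}$, any $a$ with $\Vert a-\xi\Vert\leq\sqrt c$ has $0<\lambda+a_i<2\lambda$ for $1\leq i\leq m$. Taking a Schur complement,
\begin{align*}
\frac{\det G(a)}{\prod_{i=1}^m(\lambda+a_i)}
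&=a_0-m^{-1/2}\sum_{i=1}^m\frac{\lambda a_i}{\lambda+a_i}
=a_0-m^{-1/2}\iota'a_*+m^{-1/2}\sum_{i=1}^m\frac{a_i^2}{\lambda+a_i}\\
&\geq\xi_0-m^{-1/2}\iota'\xi_*-2\sqrt c+\frac{(\Vert\xi_*\Vert-\sqrt c)_+^2}{2\lambda\sqrt m}>0.
\end{align*}
Let $\sigma(\xi)$ be the minimum, over the compact ball $\Vert a-\xi\Vert\leq\sqrt c$, of the smallest singular value of $G(a)$. We have shown that $\sigma(\xi)>0$ on $\mathcal{E}$.

Statement \eqref{eq:sing} is impossible when $\eta(\Vert N\Vert+\sqrt c)<\sigma(\xi)$. Thus $P(T>c)$ is at least the probability of this inequality. As $\eta\downarrow0$, that probability increases to $P(\sigma(\xi)>0)\geq P(\mathcal{E})>1-\epsilon$. A small enough $\eta>0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:valid}}

Fix a converging subsequence. By Section \ref{sec:prelim} it suffices to bound each statistic w.p.a.1 by a variable with a $\chi^2_{d-d_\gamma}$ limit.

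\begin{proof}[Proof of (i)]
Let $U_t=\Pi_n+V_t-\varepsilon_t\rho'$ and $e_t(\tau)=\varepsilon_t+U_t\tau$. Then $n^{-1/2}\sum_tU_t=\sqrt n\,\Pi_n+W_n$, where
\[
W_n=S_{n,V}-S_{n,\varepsilon}\rho'\to_dW=\omega_V-\omega_\varepsilon\rho'.
\]
The pair $(\omega_\varepsilon,W)$ is nondegenerate Gaussian. The linear map
\[
C(\tau):=E[W\tau\,\omega_\varepsilon']=\sum_j\tau_jC_j-(\rho'\tau)\Omega_0
\]
vanishes on $\ker g_\gamma$ by \eqref{eq:prop}. So $WP_0$ is independent of $\omega_\varepsilon$, and Lemma \ref{lem:ls} applies.

Because $g_t$ is affine in $\gamma$, for $\rho'\tau\neq1$ we have
\[
e_t(\tau)=(1-\rho'\tau)\,g_t\Big(\beta_{n,0},\ \gamma_{n,0}+\frac{\tau}{1-\rho'\tau}\Big).
\]
The CUE criterion does not change when all moment functions are multiplied by the same nonzero number. Hence
\begin{equation}\label{eq:change}
\ARC\leq\Big(n^{-1/2}\sum_te_t(\tau)\Big)'\ip{e(\tau)}{e(\tau)}^{-1}\Big(n^{-1/2}\sum_te_t(\tau)\Big)
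\end{equation}
whenever the inverse exists. By continuity this also holds when $\rho'\tau=1$.

Take $\tau=\hat\tau_n$. Since $\hat\tau_n=O_p(1)$, Assumptions \ref{a3}--\ref{a5} give
\[
\ip{U\hat\tau_n}{\varepsilon}
=\Pi_n\hat\tau_n\ip{1}{\varepsilon}+\sum_j\hat\tau_{n,j}\ip{V_{\cdot,j}}{\varepsilon}-(\rho'\hat\tau_n)\hat\Omega_{n,0}
=C(\hat\tau_n)+o_p(1).
\]
This is $o_p(1)$, because $C(\tau)$ is a linear function of $g_\gamma\tau$ and $g_\gamma\hat\tau_n=o_p(1)$. Dropping the positive semidefinite term $\ip{U\hat\tau_n}{U\hat\tau_n}$, we obtain w.p.a.1
\[
\ip{e(\hat\tau_n)}{e(\hat\tau_n)}\geq\hat\Omega_{n,0}+\ip{U\hat\tau_n}{\varepsilon}+\ip{U\hat\tau_n}{\varepsilon}'\geq(1-\delta_n)\hat\Omega_{n,0}
\]
for some scalars $\delta_n=o_p(1)$. By \eqref{eq:change}, w.p.a.1,
\[
\ARC\leq R_n(\hat\tau_n)/(1-\delta_n)\to_d\chi^2_{d-d_\gamma}.
\]
The statement about equality follows from Theorem \ref{thm:rank}(ii).
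\end{proof}

\begin{proof}[Proof of (ii)]
Write $\sqrt n\,\hat D_n(\gamma_{n,0})=\sqrt n\,\Pi_n+W_n$. By Assumptions \ref{a3}--\ref{a6}, the columns of $W_n$ satisfy, jointly with $S_{n,\varepsilon}$,
\[
W_{n,j}=S_{n,V,j}-\big(\Pi_{n,j}\ip{1}{\varepsilon}+\ip{V_{\cdot,j}}{\varepsilon}\big)\hat\Omega_{n,0}^{-1}S_{n,\varepsilon}
\to_dW_j=\omega_{V,j}-C_j\Omega_0^{-1}\omega_\varepsilon.
\]
The pair $(\omega_\varepsilon,W)$ is nondegenerate Gaussian and $E[W_j\omega_\varepsilon']=0$, so $W$ is independent of $\omega_\varepsilon$. Lemma \ref{lem:ls} gives
\[
\ARJ\leq J_n(\gamma_{n,0})=\min_\tau R_n(\tau)\to_d\chi^2_{d-d_\gamma}.\qedhere
\]
\end{proof}

\end{document}
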